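# Hardness of Weakly Learning Noisy Monomials by Any Low-Communication Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman proved that it is NP-hard to find a monomial that predicts noticeably better than a coin toss, even when some monomial is almost always correct. We ask how far this remains true for other hypotheses. Give one player a vector $u$ and another the vector $u+x$, with coordinates taken modulo an integer of their choice, and call the number of bits they need to compute $h(x)$ the *additive communication complexity* of $h$. Let $\ell=n^{1/(\log\log n)^c}$ for a suitable constant $c$. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner whose hypotheses have additive communication complexity at most $\ell$ achieves agreement $1/2+1/\ell$ when some monomial has agreement $1-1/\ell$.

For a larger $c$, this covers arbitrary functions of $\ell$ halfspaces, circuits with $\ell$ threshold and modular gates, ReLU networks with $\ell$ units, and decision trees with $2^\ell$ leaves. For functions of halfspaces, the previous result, due to Ghoshal and Saket, allowed a constant number of halfspaces, constant noise and constant advantage. Our proof is an unconditional lifting theorem that converts hardness against monomials into hardness against all low-communication hypotheses.

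## 1 Introduction

We study *agnostic learning* of monomials in its least demanding form. The learner is promised that some monomial is correct on nearly all examples, and it only has to predict slightly better than random guessing. Feldman [13] showed that this is NP-hard if the hypothesis must also be a monomial. Since a learner is free to use some other representation, the main question left by his theorem is how much this freedom helps.

Feldman observed that his result extends to low-weight thresholds of monomials, with a weaker gap, because a good monomial can be extracted from such a hypothesis. Later work has treated one hypothesis class at a time. Feldman, Guruswami, Raghavendra and Wu [15] obtained the optimal gap for a single halfspace, and Ghoshal and Saket [16] obtained it for any function of a constant number of halfspaces. Both proofs design a dictatorship test and analyze the weights of the halfspaces involved.

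We give one argument that does not look at the representation of the hypothesis. It uses only the following property. Suppose that Alice holds $u\in\mathbb Z_M^n$ and Bob holds $u+x$, where $x\in\{0,1\}^n$. Let $\mathrm{CC}(h)$ be the randomized communication complexity of computing $h(x)$, minimized over the modulus $M$ (Definition 5). A halfspace has $\mathrm{CC}(h)=O(\log n)$, whatever its weights. Write

$$\ell_c(n)=n^{1/(\log\log n)^c}.$$

**Theorem 1** *There is a constant $c$ such that the following holds for $\ell=\ell_c(n)$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner that outputs only hypotheses with $\mathrm{CC}(h)\le\ell$ achieves agreement $1/2+1/\ell$ on every distribution on which some monotone monomial has agreement $1-1/\ell$.*

**Corollary 2** *For a sufficiently large constant $c$, Theorem 1 applies to learners that output hypotheses of any of the following kinds:*

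1. *a decision tree of depth $\ell$ whose queries are halfspaces or linear congruences, and in particular any function of $\ell$ halfspaces;*
2. *a circuit with $\ell$ threshold and modular gates, or the sign of a ReLU network with $\ell$ units, with no restriction on depth or weights;*
3. *any function of $\ell$ linear forms with $\ell$-bit integer coefficients, such as a network of any size with such a first layer;*
4. *any function of $\ell$ ordinary decision trees with at most $2^\ell$ leaves each;*
5. *a weighted vote of any number of halfspaces that has normalized margin at least $1/\ell$ on all of $\{0,1\}^n$.*

If the sliding scale conjecture [3] holds, then $\ell$ can be taken to be $n^{\Omega(1)}$ (Remark 15).

These results come from a theorem that involves no complexity assumption. Call a distribution over labeled examples *balanced* if its label is uniform.

**Theorem 3** *Let $D$ be a balanced distribution over $\{0,1\}^n\times\{0,1\}$ and let $T\ge2$ be an integer. There is a balanced distribution $D_T$ on $O(n^6T^5)$ variables, which can be sampled in time $\mathrm{poly}(n,T)$ from $T$ positive examples and one negative example of $D$, with the following properties.*

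1. *If some monotone monomial has error at most $\eta$ on $D$, then some monotone monomial has error at most $T\eta$ on $D_T$.*
2. *If every monotone monomial has agreement at most $1/2+\gamma$ on $D$, then for every $R\ge 1$, every $h$ with $\mathrm{CC}(h)\le R$ has agreement at most $1/2+4\gamma+205\sqrt{R\log T/T}$ on $D_T$.*

Thus any gap of the kind proved by Feldman lifts, as a black box, to a gap against low-communication hypotheses.

In $D_T$, the zeros of a positive example are produced by a random walk of $T$ steps, each derived from a positive example of $D$. A negative example has one further step, derived from a negative example of $D$. A short transcript carries little information about a typical step of the walk. We turn this fact into a statement about an *overlap function* attached to the transcript. The overlap function is positive definite, so it is a nonnegative combination of characters, and each character defines a monomial. If the transcript is sensitive to the extra step, one of these monomials does well on $D$.

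We do not prove hardness for unrestricted hypotheses. Section 4 describes what is left open.

### 1.1 Related Work

Feldman, Gopalan, Khot and Ponnuswami [14] reduced the noise and the advantage in Feldman's theorem to $2^{-\log^{1-\lambda}n}$ for every $\lambda>0$, assuming that NP has no randomized quasipolynomial-time algorithms. Besides the results for halfspaces above, hardness is known for learning noisy monomials by CNF formulas of constant width [19], and for learning noisy halfspaces over $\mathbb R^n$ by polynomial thresholds of constant degree [4]. These two results are incomparable with ours.

For unrestricted hypotheses, agnostic learning of monomials is hard under average-case assumptions [8, 9]. Those arguments concern vanishing excess error and, as far as we know, do not apply to the nearly consistent case. Applebaum, Barak and Xiao [1] describe obstacles to basing unrestricted hardness on NP-hardness. On the algorithmic side, monomials can be agnostically learned to constant excess error in time $2^{\tilde O(n^{1/3})}$ [10, 7], and within a factor $n^{1/3+\epsilon}$ in polynomial time [2].

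Several of our ingredients come from earlier work. Giving each variable many copies, of which the noise uses many and the signal only one, is an idea of Ghoshal and Saket [16]. Section 3.1 adapts the standard reduction from PCPs to minimum monotone satisfying assignment and red-blue set cover [12, 6]. Hirahara [17] combined that reduction with the PCP of Dinur, Harsha and Kindler [11] to prove hardness of learning by short programs. Communication with additively shared inputs has been studied in connection with linear sketching [18]. The entropy step in Lemma 11 is of the kind used by Razborov [23] and Raz [22].

## 2 Preliminaries and Notation

We write $[m]=\{1,\dots,m\}$, and $\log$ is to base 2. For $I\subseteq[n]$, the monotone monomial $t_I$ is $\bigwedge_{i\in I}x_i$. The class of monotone monomials is MMon. The *agreement* of $h$ with a distribution $D$ is $\Pr_{(x,b)\sim D}[h(x)=b]$, and its *error* is one minus its agreement.

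### 2.1 The Problem

**Definition 4** *An $(\eta,\gamma)$-weak learner for monomials by a class $\mathcal H$ is a randomized $\mathrm{poly}(n)$-time algorithm that draws examples from a distribution $D$ and always outputs a circuit computing a function in $\mathcal H$. If some monotone monomial has error at most $\eta$ on $D$, then with probability at least $2/3$ the output has agreement at least $1/2+\gamma$.*

We also use the optimization problems MMon/$\mathcal H$-MA and MMon/$\mathcal H$-MD of Bshouty and Burroughs [5]. Their input is a list of examples and their output is a member of $\mathcal H$. Its agreement (for MA) or error (for MD) on the list is compared with that of the best monotone monomial.

**Definition 5** *For $h:\{0,1\}^n\to\{0,1\}$, let $\mathrm{CC}(h)$ be the least $R$ for which there are an integer $M\ge2$ and a public-coin two-party protocol on $\mathbb Z_M^n\times\mathbb Z_M^n$ with the following properties. The protocol always exchanges at most $R$ bits. For all $u\in\mathbb Z_M^n$ and $x\in\{0,1\}^n$, on input $(u,u+x)$ it outputs $h(x)$ with probability at least $2/3$.*

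The players are computationally unbounded and may use any number of rounds. The output is determined by the transcript and the public coins. The functions $h(x)$ and $h(\mathbf 1-x)$ have the same complexity, since the players can replace $(u,v)$ by $(-u,\mathbf 1-v)$.

### 2.2 Agreement with Monomials and Zero Sets

We identify a point of $\{0,1\}^n$ with its set of zero coordinates. A balanced distribution $D$ is then a pair $(D^+,D^-)$ of distributions over subsets of $[n]$, one for each label. The monomial $t_I$ rejects a point exactly when $I$ meets its zero set. Define

$$c^{\pm}(I)=\Pr_{Z\sim D^\pm}[Z\cap I\ne\emptyset],\qquad \mathrm{gap}(D)=\max_{I\subseteq[n]}\big(c^-(I)-c^+(I)\big).$$

The error of $t_I$ is $\frac12\big(c^+(I)+1-c^-(I)\big)$. Hence the best agreement of a monotone monomial is $\frac12+\frac12\mathrm{gap}(D)$. Taking $I=\emptyset$ shows that $\mathrm{gap}(D)\ge0$.

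## 3 Hardness of Learning by Low-Communication Hypotheses

We first construct distributions that are hard for monomials. Sections 3.2–3.4 prove Theorem 3 and do not depend on this construction.

### 3.1 The Proof System

We use the verifier that Dinur, Harsha and Kindler construct before their final error reduction.

**Theorem 6 ([11])** *There is a constant $c_0$ such that 3SAT has a polynomial-time nonadaptive PCP verifier with the following parameters on formulas of size $d$. It uses $O(\log d)$ random bits. It reads at most $q=(\log\log d)^{c_0}$ proof symbols, which contain $O(\log d)$ bits in total. It has perfect completeness and soundness error at most $s=d^{-1/(\log\log d)^{c_0}}$.*

Let $\pi$ be the smallest power of two that is at least $s^{1/(2q+1)}$. We assume that $d$ is large, so that $\pi<1$.

**Lemma 7** *From a formula $\phi$ of size $d$ one can construct in polynomial time a sampler for a balanced distribution $D$ on $n$ variables, $d\le n\le\mathrm{poly}(d)$, such that:*

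1. *if $\phi$ is satisfiable, some monotone monomial has error at most $q\pi$;*
2. *if $\phi$ is unsatisfiable, every monotone monomial has agreement at most $1/2+\pi$.*

**Proof:** Let $\Sigma$ be the proof alphabet and let $P_r$ be the set of positions read on the random string $r$. Create a variable $(r,a)$ for each $r$ and each $a:P_r\to\Sigma$ that the verifier accepts. There are polynomially many of these. Add unused variables if necessary so that $n\ge d$.

To sample from $D^-$, choose $r$ uniformly and take all variables with first component $r$. To sample from $D^+$, choose $r$ uniformly and mark each pair in $P_r\times\Sigma$ independently with probability $\pi$. Then take all variables $(r',a)$ such that $(p,a(p))$ is marked for some $p\in P_{r'}$.

Fix a set $I$ of variables. Call $r$ *covered* if $I$ contains some $(r,a)$, and put

$$\Lambda_p=\{a(p):(r',a)\in I,\ p\in P_{r'}\},\qquad \lambda(r)=\sum_{p\in P_r}|\Lambda_p|.$$

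Then $c^-(I)=\Pr_r[r\text{ is covered}]$ and $c^+(I)=\mathbf E_r[1-(1-\pi)^{\lambda(r)}]$.

If $\phi$ is satisfiable, let $I$ consist of the local views of a correct proof. Every $r$ is covered and $\lambda(r)\le q$, so $c^-(I)=1$ and $c^+(I)\le q\pi$.

Suppose that $\phi$ is unsatisfiable, and let $I$ be arbitrary. Form a random proof by choosing the symbol at each position $p$ uniformly from $\Lambda_p$, or arbitrarily if $\Lambda_p$ is empty. A covered $r$ with $\lambda(r)\le\pi^{-2}$ accepts this proof with probability at least $\pi^{2q}$. By soundness, such strings $r$ have total probability at most $s\pi^{-2q}\le\pi$. Therefore

$$c^-(I)-c^+(I)\le\mathbf E_r\big[\mathbf 1[r\text{ is covered}]\,(1-\pi)^{\lambda(r)}\big]\le\pi+e^{-1/\pi}\le2\pi.$$

So $\mathrm{gap}(D)\le2\pi$. □

### 3.2 The Lifted Distribution

Fix any balanced $D$ on $n$ variables and an integer $T\ge2$. Let $k=8n^2T$, and let $Q$ be the smallest power of two that is at least $nT(kT+1)^2$. The new variables are indexed by $[n]\times[Q]$, so there are $N=nQ=O(n^6T^5)$ of them. A *random copy of $i$* is a unit vector $e_{i,j}\in\mathbb Z^N$ with $j$ uniform in $[Q]$. All random choices below are independent.

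* A *positive step* $\rho$ is $0$ with probability $1/2$. Otherwise draw $Z\sim D^+$, draw $k$ random copies of each $i\in Z$, and keep each copy with probability $1/2$. The step is the sum of the copies kept.
* A *negative step* $\beta$ is obtained by drawing $Z\sim D^-$ and summing one random copy of each $i\in Z$.

Let

$$Y^+=\rho_1+\dots+\rho_T,\qquad Y^-=\rho_1+\dots+\rho_T+\beta.$$

The distribution $D_T$ is balanced, and the zero sets of its positive and negative examples are the supports of $Y^+$ and $Y^-$.

At most $kT+1$ copies of each $i$ are drawn. A union bound over pairs of copies gives

$$\Pr\big[Y^\pm\notin\{0,1\}^N\big]\le\frac{n(kT+1)^2}{2Q}\le\frac1{2T}.\tag{1}$$

The next lemma is the only place where monomials enter the soundness analysis.

**Lemma 8** *Let $\kappa=2\,\mathrm{gap}(D)+T^{-1/2}$. For every $\theta\in\mathbb R^N$,*

$$\mathbf E\big[1-\cos\langle\theta,\beta\rangle\big]\le8\,\mathbf E\big[1-\cos\langle\theta,\rho\rangle\big]+\kappa.$$

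**Proof:** Let $z_i=\mathbf E_j[\exp(\sqrt{-1}\,\theta_{i,j})]$ and $d_i=1-\mathrm{Re}\,z_i$. Since $|z_i|\le1$,

$$|1-z_i|^2\le2d_i,\qquad\Big|\frac{1+z_i}2\Big|^2\le1-\frac{d_i}2.$$

Let $I=\{i:d_i>4/k\}$.

Condition on a positive step drawing the set $Z$. Its characteristic function at $\theta$ is then $\prod_{i\in Z}\big((1+z_i)/2\big)^k$. If $Z$ meets $I$, this has modulus at most $(1-2/k)^{k/2}<1/2$. A set is drawn with probability $1/2$, so

$$\mathbf E[1-\cos\langle\theta,\rho\rangle]\ge c^+(I)/4.$$

Now condition on a negative step drawing $Z$. Its characteristic function is $\prod_{i\in Z}z_i$. If $Z$ misses $I$, then

$$\Big|1-\prod_{i\in Z}z_i\Big|\le\sum_{i\in Z}|1-z_i|\le n\sqrt{8/k}=T^{-1/2}.$$

If $Z$ meets $I$, we use $1-\cos\le2$. Hence

$$\mathbf E[1-\cos\langle\theta,\beta\rangle]\le2c^-(I)+T^{-1/2}\le2c^+(I)+\kappa.$$

The two bounds together give the lemma. □

### 3.3 Overlaps and Rectangles

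Fix $M\ge2$ and let $G=\mathbb Z_M^N$. In this subsection all steps are reduced modulo $M$, and $w$ denotes a uniform element of $G$. Each character of $G$ has the form $\chi(y)=\exp(\sqrt{-1}\langle\theta,y\rangle)$, so Lemma 8 applies to all characters, with the same $\kappa$ for every $M$.

For $f,g:G\to[0,1]$, define the *overlap* $\Phi$ and the *defect* $\Delta$ by

$$\Phi(y)=\mathbf E_w\big[\min\{f(w),f(w+y)\}\cdot\min\{g(w),g(w+y)\}\big],\qquad\Delta(y)=\Phi(0)-\Phi(y).$$

**Lemma 9** *For all $f,g:G\to[0,1]$ and $y,y'\in G$:*

1. $\Phi(y)\le\mathbf E_w[f(w)g(w+y)]$;
2. $\Delta(y+y')\le\Delta(y)+\Delta(y')$;
3. $\mathbf E\,\Delta(\beta)\le8\,\mathbf E\,\Delta(\rho)+\kappa\,\Phi(0)$.

**Proof:** Part 1 is immediate. For $a,b\in[0,1]$, let $S_{a,b}=\{w:f(w)>a,\ g(w)>b\}$. Then

$$\Phi(y)=\int_0^1\!\!\int_0^1\Pr_w[w\in S_{a,b},\ w+y\in S_{a,b}]\,da\,db,$$

and consequently

$$\Delta(y)=\int_0^1\!\!\int_0^1\Pr_w[w\in S_{a,b},\ w+y\notin S_{a,b}]\,da\,db.$$

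If $w\in S_{a,b}$ and $w+y+y'\notin S_{a,b}$, then one of the two moves in $w\to w+y\to w+y+y'$ leaves $S_{a,b}$. Since $w+y$ is uniform, part 2 follows.

For part 3, let $\omega(\chi)=\int_0^1\!\int_0^1|\widehat{\mathbf 1_{S_{a,b}}}(\chi)|^2\,da\,db\ge0$. By Parseval's identity, $\Phi(y)=\sum_\chi\omega(\chi)\,\mathrm{Re}\,\chi(y)$. Thus

$$\sum_\chi\omega(\chi)=\Phi(0),\qquad\Delta(y)=\sum_\chi\omega(\chi)\big(1-\mathrm{Re}\,\chi(y)\big).$$

Apply Lemma 8 to each character and sum with the weights $\omega(\chi)$. □

Suppose that the position before a positive step says little about the step, and so does the position after it. The next lemma shows that a negative step can then be inserted at little cost.

**Lemma 10** *Let $f,g:G\to[0,1]$, and put*

$$\bar g(w)=\mathbf E_\rho\,g(w+\rho),\qquad\bar f(w)=\mathbf E_\rho\,f(w-\rho),\qquad p=\mathbf E_{w,\rho}[f(w)g(w+\rho)].$$

*Suppose that $a,b\ge0$ satisfy*

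$$\mathbf E_{w,\rho}\big[f(w)\,|g(w+\rho)-\bar g(w)|\big]\le ap,\qquad\mathbf E_{w,\rho}\big[g(w)\,|f(w-\rho)-\bar f(w)|\big]\le bp.\tag{2}$$

*Then $\mathbf E_{w,\rho,\beta}[f(w)g(w+\rho+\beta)]\ge p\,\big(1-43(a+b)-2\kappa\big)$.*

**Proof:** We use three times that $\rho=0$ with probability at least $1/2$. First, $\Phi(0)=\mathbf E[fg]\le2p$. Second, (2) gives $\mathbf E[f\,|g-\bar g|]\le2ap$. Third, it gives $\mathbf E[g\,|f-\bar f|]\le2bp$.

Since $p=\mathbf E[f\bar g]$, it follows that $\Phi(0)\le(1+2a)p$. By the triangle inequality, and a shift of $w$ in the second bound,

$$\mathbf E\big[f(w)\,|g(w+\rho)-g(w)|\big]\le3ap,\qquad\mathbf E\big[g(w+\rho)\,|f(w)-f(w+\rho)|\big]\le3bp.$$

For nonnegative reals $f_0,f_1,g_0,g_1$,

$$\min\{f_0,f_1\}\min\{g_0,g_1\}\ge f_0g_1-g_1|f_0-f_1|-f_0|g_1-g_0|.$$

To see this, write the two minima as $f_0-(f_0-f_1)_+$ and $g_1-(g_1-g_0)_+$ and expand. Applying it to the values at $w$ and $w+\rho$ gives

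$$\mathbf E\,\Phi(\rho)\ge p-3(a+b)p.$$

Hence $\mathbf E\,\Delta(\rho)\le5(a+b)p$. By Lemma 9(3), $\mathbf E\,\Delta(\beta)\le40(a+b)p+2\kappa p$. Parts 1 and 2 of that lemma now give

$$\mathbf E[f(w)g(w+\rho+\beta)]\ge\mathbf E\,\Phi(\rho+\beta)\ge\mathbf E\,\Phi(\rho)-\mathbf E\,\Delta(\beta)\ge p\,\big(1-43(a+b)-2\kappa\big).\qquad\square$$

We can now compare the two labels on one rectangle. The loss is proportional to the probability of the rectangle, which will allow us to sum over exponentially many rectangles.

**Lemma 11** *Let $A,B\subseteq G$, let $u$ be uniform in $G$ and independent of the steps, and put $p^\pm=\Pr[u\in A,\ u+Y^\pm\in B]$. If $p^+>0$, then*

$$p^+-p^-\le p^+\left(122\sqrt{\frac{\ln(1/p^+)}T}+2\kappa\right).$$

**Proof:** Write $p=p^+$ and $L=\ln(1/p)$, and let $\nu$ be the law of a positive step. Let $w_t=u+\rho_1+\dots+\rho_t$, and let $\mathcal E$ be the event that $w_0\in A$ and $w_T\in B$. For $t\in[T]$ define

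$$f_t(w)=\Pr[w-\rho_1-\dots-\rho_{t-1}\in A],\qquad g_t(w)=\Pr[w+\rho_{t+1}+\dots+\rho_T\in B].$$

Each $w_t$ is uniform and independent of the entire sequence of steps. Therefore $\Pr[\mathcal E\mid w_{t-1}=w,\ \rho_t=y]=f_t(w)g_t(w+y)$, and for every $t$,

$$p=\mathbf E[f_t(w)g_t(w+\rho)],\qquad p^-=\mathbf E[f_t(w)g_t(w+\rho+\beta)].\tag{3}$$

Condition on $\mathcal E$. Let $a_t$ be the expected $\ell_1$ distance between $\nu$ and the law of $\rho_t$ given $w_{t-1}$. Define $b_t$ in the same way with $w_t$ in place of $w_{t-1}$. The pair $(w_{t-1},\rho_t)$ has density $f_t(w)g_t(w+y)/p$ with respect to the product of the uniform distribution and $\nu$. The pair $(w_t,\rho_t)$ has density $f_t(w-y)g_t(w)/p$. It follows that (2) holds, with equality, for $f_t,g_t,a_t,b_t$.

Before conditioning, $u,\rho_1,\dots,\rho_T$ are independent. Conditioning on $\mathcal E$ changes their joint law by relative entropy exactly $L$, measured in nats. By the chain rule,

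$$\sum_{t=1}^T\mathbf E\Big[\mathrm{KL}\big(\mathrm{law}(\rho_t\mid u,\rho_1,\dots,\rho_{t-1},\mathcal E)\,\big\|\,\nu\big)\ \Big|\ \mathcal E\Big]\le L.$$

The point $w_{t-1}$ is a function of $u,\rho_1,\dots,\rho_{t-1}$. By convexity of relative entropy, the bound remains true if the $t$-th term conditions only on $w_{t-1}$ and $\mathcal E$. Pinsker's and Jensen's inequalities then give $\sum_ta_t^2\le2L$.

The variables $w_T,\rho_T,\dots,\rho_1$ are also independent before conditioning, and $w_t$ is a function of $w_T,\rho_T,\dots,\rho_{t+1}$. The same argument in this order gives $\sum_tb_t^2\le2L$.

Some $t$ therefore has $a_t^2+b_t^2\le4L/T$, and so $a_t+b_t\le\sqrt{8L/T}$. Apply Lemma 10 at this $t$, and use (3) and $43\sqrt8<122$. □

### 3.4 Main Reduction

**Theorem 12 (same as 3)** *For every balanced $D$ and integer $T\ge2$:*

1. *if $t_I$ has error at most $\eta$ on $D$, then $t_{I\times[Q]}$ has error at most $T\eta$ on $D_T$;*
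2. *if $R\ge1$ and $\mathrm{CC}(h)\le R$, then $h$ has agreement at most $1/2+2\,\mathrm{gap}(D)+205\sqrt{R\log T/T}$ on $D_T$.*

**Proof:** The support of $Y^+$ can meet $I\times[Q]$ only if one of at most $T$ sets drawn from $D^+$ meets $I$. The support of $Y^-$ meets $I\times[Q]$ whenever the set drawn from $D^-$ meets $I$. The error of $t_{I\times[Q]}$ is thus at most $\frac12\big(Tc^+(I)+1-c^-(I)\big)\le T\eta$. This proves part 1.

For part 2, first consider a deterministic protocol on $G\times G$ that exchanges at most $R'$ bits. Its transcripts partition $G\times G$ into at most $2^{R'}$ rectangles. Let $p_\tau^\pm$ be the probability of the transcript $\tau$ on input $(u,u+Y^\pm)$, and let $\alpha^\pm$ be the probability of output 1. By Lemma 11 and concavity of the square root,

$$\begin{aligned}
\alpha^+-\alpha^-&\le\sum_{\tau:\,p^+_\tau>0}p^+_\tau\left(122\sqrt{\ln(1/p^+_\tau)/T}+2\kappa\right)\\
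&\le122\sqrt{R'\ln2/T}+2\kappa\\
&\le102\sqrt{R'/T}+2\kappa.
\end{aligned}\tag{4}$$

The second line uses that the entropy of the transcript is at most $R'\ln 2$. By averaging over the coins, (4) also holds for public-coin protocols.

Now take a protocol of cost $R$ for $y\mapsto h(\mathbf 1-y)$, and let $M$ be its modulus. Repeat it $m$ times and take the majority, where $m$ is the smallest odd integer that is at least $18\ln T$. By Hoeffding's inequality the new protocol has error at most $1/T$. Its cost is $R'=mR\le15R\log T$.

When $Y^\pm$ is a 0/1 vector, the corresponding example is $\mathbf 1-Y^\pm$. By (1), each of $\alpha^+,\alpha^-$ is within $3/(2T)$ of the probability that $h$ accepts an example with that label. Hence

$$\begin{aligned}
\Pr_{D_T^+}[h=1]-\Pr_{D_T^-}[h=1]&\le102\sqrt{15R\log T/T}+4\,\mathrm{gap}(D)+2T^{-1/2}+3/T\\
&\le4\,\mathrm{gap}(D)+410\sqrt{R\log T/T}.
\end{aligned}$$

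The agreement of $h$ is $1/2$ plus half of the left-hand side. □

Theorem 3 follows, since its hypothesis in part 2 says that $\mathrm{gap}(D)\le2\gamma$.

### 3.5 Results and Applications

**Theorem 13 (same as 1)** *There is a constant $c$ such that, for $\ell=\ell_c$, there is no $(1/\ell,1/\ell)$-weak learner for monomials by the class $\{h:\mathrm{CC}(h)\le\ell\}$, unless $\mathsf{NP}=\mathsf{RP}$.*

**Proof:** Given $\phi$ of size $d$, construct $D$ by Lemma 7 and lift it with $T=\lceil\pi^{-1/2}\rceil$. The distribution $D_T$ is samplable in polynomial time, and its number of variables satisfies $d\le N\le\mathrm{poly}(d)$.

We have $\log(1/\pi)=\Theta\big(\log d/(\log\log d)^{2c_0}\big)$. Take $c=2c_0+1$ and $\ell=\ell_c(N)$. Then $q=\pi^{-o(1)}$, and $\ell\le\pi^{-1/20}$ for large $d$. Theorem 3 gives the following gap for large $d$.

* If $\phi$ is satisfiable, some monotone monomial has error at most $Tq\pi=\pi^{1/2-o(1)}\le\ell^{-3}$ on $D_T$.
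* If $\phi$ is unsatisfiable, every $h$ with $\mathrm{CC}(h)\le\ell$ has agreement at most
$$\tfrac12+4\pi+205\sqrt{\ell\log T/T}\le\tfrac12+\pi^{9/40-o(1)}\le\tfrac12+\ell^{-3}.$$

Run the learner on $D_T$, and use fresh examples to estimate the agreement of its hypothesis within $1/(4\ell)$, with failure probability at most $1/100$. Accept if the estimate exceeds $1/2+1/(2\ell)$. This decides satisfiability with bounded error in polynomial time. So $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. □

The same gap gives hardness of approximation on explicit lists of examples.

**Corollary 14** *Let $\ell$ be as in Theorem 13. Let $\mathcal H$ be a polynomial-time evaluable class that contains at most $2^{\mathrm{poly}(n)}$ functions of $n$ variables, all with $\mathrm{CC}(h)\le\ell$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm approximates* MMon/$\mathcal H$-*MA within $2-1/\ell$, or* MMon/$\mathcal H$-*MD within $\ell$.*

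**Proof:** Draw polynomially many examples from $D_T$. By Hoeffding's inequality and a union bound, with high probability every member of $\mathcal H$ and every monomial has empirical agreement within $\ell^{-3}$ of its true agreement.

If $\phi$ is unsatisfiable, every member of $\mathcal H$ then has empirical agreement at most $1/2+2\ell^{-3}$. If $\phi$ is satisfiable, an approximation algorithm for MA must return agreement at least $(1-2\ell^{-3})/(2-1/\ell)$, and one for MD must return agreement at least $1-2\ell^{-2}$. Both exceed $1/2+2\ell^{-3}$ for large $\ell$. □

**Remark 15** *The sliding scale conjecture [3] gives a verifier as in Theorem 6 with $q=O(1)$ and $s=d^{-\Theta(1)}$. Then $\pi=d^{-\Theta(1)}$, and the condition $\ell\le\pi^{-1/20}$ holds for $\ell=N^\delta$ with a constant $\delta>0$. Under that conjecture, the same proofs give Theorem 13, Corollary 14 and Corollary 2 with $\ell=n^{\Omega(1)}$.*

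It remains to bound the communication complexity of the classes in Corollary 2.

**Lemma 16** *Let $r\ge2$. Every hypothesis listed in Corollary 2, with $r$ in place of $\ell$, has $\mathrm{CC}(h)=O(r^2\log r\log n)$.*

**Proof:** Take $M=100n$. The players add the same public random vector to their inputs and take representatives $\bar u,\bar v\in\{0,\dots,M-1\}^n$. With probability at least $0.99$ no coordinate wraps around, and then $\bar v-\bar u=x$ over the integers. We assume that this is so.

*Item 1.* Every halfspace on $\{0,1\}^n$ can be written as $\langle a,x\rangle\ge b$ with integers of $O(n\log n)$ bits [20]. Evaluating it amounts to comparing Bob's number $\langle a,\bar v\rangle$ with Alice's number $\langle a,\bar u\rangle+b$. The protocol for comparison [21] does this with error $1/(100r)$ using $O(\log r\log n)$ bits. A congruence $\langle a,x\rangle\equiv b\pmod m$ is an equality test between the residues of the same two numbers, which takes $O(\log r)$ bits for any $m$. A tree of depth $r$ is therefore evaluated with $O(r\log r\log n)$ bits.

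*Item 2.* Process the gates in topological order. Once the values of the earlier gates are known, the next gate is a halfspace or a congruence in $x$. In a ReLU network, once it is known which earlier units are active, the input of the next unit is an affine function of $x$. Its activity is then a halfspace query, and so is the sign of the output. Both cases reduce to item 1.

*Item 3.* Alice sends the value of each linear form at $\bar u$ modulo $2^{r+\lceil\log n\rceil+2}$. Bob recovers the exact values of the forms at $x$ and announces the output.

*Item 4.* A binary tree with at least two leaves has a node whose subtree contains between one third and two thirds of the leaves. Whether $x$ reaches this node is a conjunction of literals, and hence a halfspace. Query it, and continue either in the subtree or in the tree with that subtree removed. This evaluates a tree with $2^r$ leaves using $O(r)$ halfspace queries. So $r$ such trees reduce to item 1 with depth $O(r^2)$.

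*Item 5.* Here $h$ is the sign of $\sum_j\alpha_j(2h_j-1)$, where each $h_j$ is a halfspace, $\sum_j|\alpha_j|=1$, and the sum has absolute value at least $1/r$ everywhere. The players publicly sample $O(r^2)$ indices with probabilities $|\alpha_j|$ and evaluate those halfspaces as in item 1. By Hoeffding's inequality, the signed majority of the answers equals $h(x)$ with probability at least $0.99$. □

To obtain Corollary 2, let $c$ be the constant of Theorem 13 and take $r=\ell_{c+1}(n)$. Since $\ell_c=r^{\log\log n}$, the bound of Lemma 16 is at most $\ell_c$ for large $n$. Moreover, a $(1/r,1/r)$-weak learner is also a $(1/\ell_c,1/\ell_c)$-weak learner. So the corollary holds with the constant $c+1$.

## 4 Discussion and Further Work

Theorem 3 loses only polynomial factors. Any improvement in the noise and the advantage for which the gap problem for monomials is hard therefore carries over to all low-communication hypotheses. In particular, NP-hardness of distinguishing agreement $1-n^{-\delta}$ from agreement $1/2+n^{-\delta}$ on balanced samples would give Theorem 1 with a polynomial $\ell$.

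Our result falls short of representation-independent hardness. It says nothing about hypotheses with large additive communication complexity, and so it does not cover general quadratic polynomials or DNF formulas of arbitrary polynomial size. A natural next step is a lifting theorem for number-on-the-forehead protocols, which can evaluate polynomials of constant degree on additively shared inputs.

Finally, our reduction is randomized, because it samples from $D_T$. Some restriction on $\mathcal H$ is unavoidable on an explicit list of polynomially many examples: the players can identify an example from the list by a fingerprint of $O(\log n)$ bits. It would be interesting to prove Corollary 14 for concrete classes, such as small threshold circuits, assuming only $\mathsf P\ne\mathsf{NP}$.
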